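# Neutral Arguments and Rational Answers for Linear Queries to a Binary Clause

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payet and Mesnard extended the lifting lemma so that some arguments, called neutral, can be ignored, and derived a sufficient condition for non-termination. We determine which loops this condition can prove for one recursive binary clause, when the clause may first be unfolded and flattened (instantiated, with structure common to its head and body factored out). We allow every *proper* filter: one that leaves some argument undistinguished or has conditions closed under instantiation. A looping linear atomic query then has a proof if and only if its answer at infinity, with variable names forgotten, is a rational tree. When a proof exists, the simplest filters suffice and no unfolding is needed. For a clause that has a looping query, the property is decidable in polynomial time, and it always holds if the head is linear.

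## Contents

1. Introduction
2. Preliminaries
3. Neutral Proofs of Non-Termination
4. Some Particular Classes of Loops
5. Examples
6. Related Works
7. Conclusion
8. Bibliography
9. Proofs (Appendices 1–4)

## 1 Introduction

Lifting lemmas were introduced to prove the completeness of resolution. They also prove non-termination: if an atom calls a more general atom, the same steps can be repeated forever. Payet and Mesnard [14] strengthened this test by means of *filters*. A filter $\Delta$ distinguishes some argument positions and replaces the comparison at these positions by a fixed condition. It is *derivation neutral* (DN) if lifting still holds. For a binary clause, their criterion reads as follows.

**Theorem 1 ([14], Corollary 2).** *Let $\Delta$ be DN for a binary clause $d$. If $E\Rightarrow_d^+E'$ and $E'$ is $\Delta$-more general than $E$, then $E$ has an infinite derivation.*

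The criterion may fail merely because of the way data are packed into arguments.

*Example 1.* Each of these clauses has an infinite derivation:

$$
\begin{aligned}
c_1&:\quad p(x,x)\leftarrow p(f(x),f(x))\\
c_2&:\quad p(g(s(x),y))\leftarrow p(g(x,[x|y]))\\
c_3&:\quad \mathit{from}(x,[x|y])\leftarrow \mathit{from}(s(x),y).
\end{aligned}
$$

The first is the example that the syntactic filters of [14] cannot handle. If we write $q(x)$ for $p(x,x)$, it becomes $q(x)\leftarrow q(f(x))$. If we write $q(x,y)$ for $p(g(x,y))$, the second becomes $q(s(x),y)\leftarrow q(x,[x|y])$. In both cases the last argument is now neutral and Theorem 1 applies. No such repacking suggests itself for $c_3$. □

We call such a repacking a *flattening*, and we ask: **which loops can neutral arguments prove, once the packing of the data is no longer an obstacle?** For one recursive binary clause, linear queries and proper filters, they are exactly the loops that compute a rational tree. Proper filters include both syntactic classes of [14].

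*Example 2.* Run the clauses of Example 1 from their most general queries, and write $\bullet$ for every variable that is never bound to a non-variable term. The queries converge to

$$p(\bullet,\bullet),\qquad p(g(s(s(\cdots)),\bullet)),\qquad \mathit{from}(\bullet,[\bullet,s(\bullet),s(s(\bullet)),\dots]).$$

The first two trees are rational and the third is not. Hence no unfolding, flattening or proper filter makes Theorem 1 prove that $c_3$ loops. □

It is known that termination of a linear query is decidable for one binary clause [6]. Our result concerns the power of the criterion, and it includes a completeness theorem. For instance, if a program with linear heads has an ultimately periodic infinite left derivation, then binary unfolding, flattening and a DN set of positions prove that the program has a looping query.

Section 2 fixes the notation. Section 3 presents the characterization and Section 4 draws two consequences. Section 5 shows that properness and linearity cannot be dropped, and Section 6 discusses earlier work. The longer proofs are in the appendices.

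## 2 Preliminaries

We use the terminology of [1] and assume that the language contains a constant. When speaking of subterms and positions, we treat atoms as terms. Positions are words of positive integers, and $t|_\omega$ is the subterm of $t$ at $\omega$. A term is *linear* if no variable occurs in it twice.

The *shape* $\mathrm{sh}(t)$ is obtained by replacing every variable of $t$ by $\bullet$. For possibly infinite trees, $S\sqsubseteq S'$ means that $S'$ results from $S$ by replacing some leaves $\bullet$ by trees. A linear term $s$ is more general than $t$ iff $\mathrm{sh}(s)\sqsubseteq\mathrm{sh}(t)$. A tree is *rational* if it has finitely many distinct subtrees.

Throughout, $c=H\leftarrow B$ is a *recursive binary clause*: $H$ and $B$ are atoms with the same relation symbol $p$. An atom $Q$ has one derivation $Q=Q_0\Rightarrow_c Q_1\Rightarrow_c\cdots$, up to renaming. More precisely, let $\theta_1,\theta_2,\dots$ be its mgu's and let $t$ be a term from which the input clauses are also renamed apart. Then each pair $(Q_n,t\theta_1\cdots\theta_n)$ is unique up to renaming. If the derivation is infinite, we say that $Q$ *loops*, and also that $c$ loops. We then set

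$$\mathrm{ans}(Q;t)=\bigsqcup_n\mathrm{sh}(t\theta_1\cdots\theta_n),\qquad \mathrm{ans}(Q)=\mathrm{ans}(Q;Q).$$

The tree $\mathrm{ans}(Q)$ is the *answer* of $Q$. If $Q'$ is more general than $Q$, then $Q'$ loops and $\mathrm{ans}(Q')\sqsubseteq\mathrm{ans}(Q)$.

A *run* of $c$ on $I=[i,j]$ is a sequence of atoms $M_i,\dots,M_{j+1}$ such that each $M_k\leftarrow M_{k+1}$ is an instance of $c$. Let $t_k$ be the copy of $t$ whose variables are indexed by $k$. Runs on $I$ correspond to the unifiers of

$$\Sigma_I=\{B_k=H_{k+1}\mid i\le k<j\}.$$

The *unfolding* $c^n$ is $(H_0\leftarrow B_{n-1})\theta$, where $\theta$ is an mgu of $\Sigma_{[0,n-1]}$. One step with $c^n$ amounts to $n$ steps with $c$. We use classical lifting in this form:

**(L)** If $M_0,\dots,M_n$ is a run and $Q$ is more general than $M_0$, then $Q_n$ exists and is more general than $M_n$.

The following fact is standard.

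**Lemma 1.** *Let $s$ and $t$ be variable disjoint and unifiable, with $s$ linear. For each variable $z$ of $t$, let $z\nu$ be a linear term with its own fresh variables, whose shape is the join of the $\mathrm{sh}(s|_\omega)$ over the positions $\omega$ of $s$ with $t|_\omega=z$. Then $t\nu$ is a most general common instance of $s$ and $t$.*

*Proof.* If $t\gamma$ is a common instance, then $\mathrm{sh}(z\gamma)$ bounds these shapes. So the joins exist and $t\gamma$ is an instance of $t\nu$. Moreover $\mathrm{sh}(s)\sqsubseteq\mathrm{sh}(t\nu)$, so $t\nu$ is an instance of $s$. □

We recall the notions of [14] for a single relation symbol $q$ of arity $m$. A *filter* $\Delta$ consists of a set $\tau\subseteq[1,m]$ of *distinguished* positions and an arbitrary set $\Delta_j$ of terms for each $j\in\tau$. An atom *satisfies* $\Delta$ if its $j$-th argument is in $\Delta_j$ for all $j\in\tau$. We write $E^-$ for the tuple of undistinguished arguments of $E$.

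The atom $E'$ is *$\Delta$-more general than $E$ for $\eta$* if it satisfies $\Delta$ and $E'^-\eta=E^-$. Queries of equal length are compared atom by atom, with a single $\eta$. The filter is *DN for $d$* if the following holds for all queries, atomic or not. Whenever $R\Rightarrow_dR_1$ and $R'$ is $\Delta$-more general than $R$, there is a step $R'\Rightarrow_dR_1'$, selecting the same position, with $R'_1$ $\Delta$-more general than $R_1$.

A *set of positions* $\tau$ is *DN for $d$* if each head argument at a position of $\tau$ is a variable that occurs once in the head and does not occur in the body outside the positions of $\tau$. The filter $\Delta[\tau]$, which accepts every term at these positions, is then DN for $d$ ([14], Theorem 4).

## 3 Neutral Proofs of Non-Termination

### 3.1 Flattenings

Let $A$ be an atom with relation symbol $p$ and variables $x_1,\dots,x_m$, and let $q$ be a new relation symbol of arity $m$. For $E=q(t_1,\dots,t_m)$, put $A[E]=A\{x_1/t_1,\dots,x_m/t_m\}$.

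**Definition 1 (Flattening).** A binary clause $K\leftarrow K'$ over $q$ is a *flattening of $c$ through $A$* if $A[K]\leftarrow A[K']$ is an instance of $c$.

The map $E\mapsto A[E]$ sends runs of the flattening to runs of $c$. So, by (L), $A[E]$ loops whenever $E$ does.

**Definition 2 (Proper Filter).** A filter is *proper* if it leaves some position undistinguished, or if all the sets $\Delta_j$ are closed under instantiation.

In the first case the conditions are unrestricted. The second case covers the sets of positions of [14], with or without associated terms, whose conditions have the form "is an instance of $u$".

**Definition 3 (Neutral Proof).** A *neutral proof* for an atom $Q$ consists of

- a flattening $d$ of some $c^k$, $k\ge1$, through an atom $A$;
- a proper filter $\Delta$ that is DN for $d$;
- steps $E\Rightarrow^+_dE'$ where $E'$ is $\Delta$-more general than $E$;
- an integer $n\ge 0$ such that $Q_n$ is more general than $A[E]$.

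By Theorem 1 and classical lifting, an atom that has a neutral proof loops.

### 3.2 Streams and Accumulators

We describe a looping clause $c$ by a graph, in the manner of [5, 6]. Let $\mathcal S$ be the set of subterms of $H$ and $B$, these two atoms included. Let $I$ be an interval of $\mathbb Z$, finite or not. If $t\in\mathcal S$ has the non-variable root symbol $f$, the pair $(t,i)$ has *label* $f$ and *$j$-th child* $(t|_j,i)$. Let $\sim_I$ be the least equivalence on $\mathcal S\times I$ such that

- $(B,i)\sim_I(H,i+1)$ whenever $i,i+1\in I$;
- equivalent pairs with the same label have equivalent $j$-th children, for every $j$.

The classes are the nodes of a graph $G_I$. They inherit labels and children from their members. We write $v\cdot\omega$ for the node reached from $v$ along the position $\omega$, when there is one.

For finite $I$, this is the unification graph of the solvable system $\Sigma_I$ [12]. So each node has at most one label and $G_I$ is acyclic. Unfolding the class of $(t,i)$ into a term, with the unlabelled nodes read as distinct variables, gives $t_i\theta$ for an mgu $\theta$ of $\Sigma_I$. Any equivalence in $\sim_I$ already holds on a finite subinterval. Hence uniqueness of labels and acyclicity hold for all $I$.

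Put $G=G_{\mathbb Z}$ and write $[t,i]$ for the class of $(t,i)$ in $G$. The *shift* $\sigma[t,i]=[t,i+1]$ is an automorphism of $G$.

**Definition 4 (Tame Clause).** A node $v$ of $G$ is a *stream* if $v\cdot\alpha=\sigma^av$ for some non-empty $\alpha$ and some $a>0$. It is an *accumulator* if this holds for some $a<0$. The looping clause $c$ is *tame* if no path of $G$ leads from a stream to an accumulator.

Thus a stream contains its own later values, and an accumulator contains its own earlier values. In a tame clause, an accumulator may contain a stream, as in $c_2$, but not conversely.

**Proposition 1.** *Given a looping clause $c$, one can decide in polynomial time whether it is tame.*

*Proof.* See Appendix 1. □

### 3.3 The Characterization

The next three propositions relate tameness to answers and to neutral proofs.

**Proposition 2.** *Let $Q$ be a looping linear atom. Then $\mathrm{ans}(Q)$ is rational iff $c$ is tame. Moreover, if $c$ is not tame, the head of some $c^n$ is not linear.*

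*Proof.* See Appendix 2. □

**Proposition 3.** *A tame clause $c$ has a flattening $d$ and a DN set of positions $\tau$ for $d$ such that*

1. *the body of $d$ is $\Delta[\tau]$-more general than its head;*
2. *every looping linear atom has a neutral proof that uses $k=1$, $d$ and $\Delta[\tau]$.*

*If $G$ has no stream, then $\tau$ contains all positions.*

*Proof.* See Appendix 3. □

**Proposition 4.** *If some atom, linear or not, has a neutral proof, then $c$ is tame.*

*Proof.* See Appendix 4. □

**Theorem 2.** *Let $c$ be a recursive binary clause and $Q$ a linear atom that loops w.r.t. $c$. The following are equivalent.*

1. *The answer of $Q$ is rational.*
2. *$Q$ has a neutral proof that uses a flattening of $c$ itself and a DN set of positions.*
3. *$Q$ has a neutral proof.*
4. *Some atom has a neutral proof.*
5. *$c$ is tame.*

*Proof.* Proposition 2 gives $1\Leftrightarrow5$ and Proposition 3 gives $5\Rightarrow2$. The implications $2\Rightarrow3\Rightarrow4$ are immediate, and Proposition 4 gives $4\Rightarrow5$. □

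So only two situations occur. Either a single flattening and a single set of positions prove all the looping linear queries of $c$, or neutral proofs establish no loop of $c$ at all.

## 4 Some Particular Classes of Loops

### 4.1 Clauses with Linear Heads

**Corollary 1.** *If $c$ loops and its head is linear, then $c$ is tame. Hence every looping linear atom has a neutral proof with a DN set of positions.*

*Proof.* By Lemma 1, resolving a body atom with a linear head replaces its variables by linear terms that have pairwise disjoint fresh variables. So the head of every $c^n$ is linear. Apply Propositions 2 and 3. □

This extends to programs. Suppose that a left derivation of a program $P$ leads, in at least one step, from a most general atom to a query with first atom $B$, and instantiates the initial atom to $H$. Then $H\leftarrow B$ is a *binary unfolding* of $P$. An atom that loops w.r.t. this clause has an infinite left derivation w.r.t. $P$ [3].

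**Corollary 2.** *Let $P$ be a definite program whose clause heads are linear. Suppose that $P$ has an infinite left derivation whose sequence of clauses is ultimately periodic. Then some recursive binary unfolding of $P$ has a flattening whose body is $\Delta[\tau]$-more general than its head, for a DN set of positions $\tau$.*

*Proof.* Each period changes the length of the query by the same amount $e$, and $e\ge0$ because lengths stay positive. In the first period, choose a point where the length is least, say $l$, and let the periods start there. From the end of the $n$-th period on, the length is at least $l+ne$. So each period works only on descendants of the atom that is leftmost at its start, and leaves at least one such descendant.

Lift one period to the most general atom. This gives a binary unfolding $c$. It is recursive, because all periods begin with the same clause. The leftmost atoms at the starts of $n+1$ successive periods, instantiated by the mgu's computed up to the last of these points, form a run of $c$. As $n$ is arbitrary, $c$ loops. Its head is linear by Lemma 1. Apply Corollary 1 and Proposition 3. □

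### 4.2 Finite Answers

Gori and Levi [10] study infinite derivations that eventually stop instantiating the initial query. Payet and Mesnard [14] ask how these relate to neutral arguments. In our setting they are the derivations with a finite answer, and the relation is exact.

**Corollary 3.** *A looping linear atom $Q$ has a finite answer iff it has a neutral proof with a DN set of positions that contains all positions.*

*Proof.* If the answer is finite, then $G$ has no stream (Lemma 5 in Appendix 1), and Proposition 3 applies.

Conversely, take such a proof. A ground instance $E\gamma$ of $E$ is $\Delta[\tau]$-more general than $E$, so it loops. Then $A[E\gamma]$ is a ground looping instance of $Q_n$. Hence $\mathrm{ans}(Q_n)$ is finite, and so is $\mathrm{ans}(Q)$. □

## 5 Examples

The first example shows the obstruction in the graph. The other two show why Theorem 2 needs its hypotheses.

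*Example 3.* For the clause $c_3$ of Example 1, let $v$ be the class of the pair $([x|y],0)$ and let $w=[x,0]$. Then

$$v\cdot2=\sigma v,\qquad v\cdot1=w,\qquad w\cdot1=\sigma^{-1}w.$$

The stream $v$ contains the accumulator $w$, so no atom has a neutral proof. □

*Example 4 (Linearity is needed).* Consider

$$p(x,[x|y],s(z))\leftarrow p(s(x),y,z).$$

This clause is not tame, for the reason given in Example 3, so no atom has a neutral proof. Yet the non-linear atom $p(u,u',u)$ loops with the rational answer $p(S,[S,S,\dots],S)$, where $S=s(s(\cdots))$. □

*Example 5 (Properness is needed).* Consider

$$p(g(x,[x|y]))\leftarrow p(g(s(x),y)).$$

Split the variables into infinite sets $V_0,V_1,\dots$. Distinguish the only position, with

$$\Delta_1=\{\,g(s^i(0),[s^i(0),\dots,s^{j-1}(0)\,|\,y])\ :\ i\le j,\ y\in V_j\,\},$$

where the list is just $y$ if $i=j$. Take a query whose atoms all satisfy $\Delta$. An atom with $i<j$ can be resolved without binding any variable of the query. An atom with $i=j$ can be resolved by binding $y$ to $[s^j(0)|y']$, with $y'$ fresh in $V_{j+1}$. In both cases all the resulting atoms satisfy $\Delta$.

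So this improper filter is DN. Theorem 1 then proves that $p(g(0,y))$ loops, for $y\in V_0$, although its answer is not rational. The filter encodes the progress of the computation in the names of variables. □

## 6 Related Works

Neutral arguments were introduced in [14], developed into a non-termination analysis in [15], and extended to constraint logic programs in [16]. These papers give sufficient conditions for looping. The completeness result of [16] compares a logical and an operational definition of DN filters. It does not describe the loops that are detected. Our Proposition 4 uses queries with two atoms, so it concerns the definition of [14], and in particular the two syntactic classes shared by [14] and [15]. We make no claim about other filters that are neutral only for atomic queries, as in [15, 16]. More recent criteria [13, 17] also address non-periodic derivations, which lie outside our scope.

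The termination of one binary clause has been studied in depth. De Schreye, Bruynooghe and Verschaetse [4, 5] give conditions for the existence of looping queries, using rational trees and weighted graphs. Devienne [6] and Devienne, Lebègue and Dauchet [7] use weighted graphs and weighted equations to decide termination for linear queries. For arbitrary queries the problem is undecidable [8]. The quotient of $G$ by the shift is essentially such a weighted graph, and this representation and the use of cycle weights are due to these authors. Our contribution is the equivalence between rationality of the answer and provability by neutral arguments. Rationality of the answer should not be confused with the existence of a rational solution of $H=B$: the clause $c_3$ has such a solution.

Flattening is a form of the removal of redundant structure known from program specialization [9]. Answers at infinity are classical [11], and $c_3$ is a familiar example of a generator whose answer is not rational. The division into streams and accumulators resembles the division into repellers and attractors in Brin's analysis of Thompson's group $V$ [2].

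## 7 Conclusion

For one recursive binary clause and linear queries, proper filters combined with unfolding and flattening prove exactly the loops whose answer is rational. DN sets of positions already reach this bound. The only obstruction is a stream that contains an accumulator, which requires a non-linear head.

Two questions remain. When the clause is tame, which non-linear queries have a neutral proof? And how small can the flattening be? Our polynomial-time test does not construct it.

## Bibliography

1. K. R. Apt. *From Logic Programming to Prolog*. Prentice Hall, 1997.
2. M. G. Brin. Higher dimensional Thompson groups. *Geometriae Dedicata* 108, 2004.
3. M. Codish and C. Taboch. A semantic basis for the termination analysis of logic programs. *Journal of Logic Programming* 41, 1999.
4. D. De Schreye, M. Bruynooghe and K. Verschaetse. On the existence of nonterminating queries for a restricted class of Prolog-clauses. *Artificial Intelligence* 41, 1989.
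5. D. De Schreye, K. Verschaetse and M. Bruynooghe. A practical technique for detecting non-terminating queries for a restricted class of Horn clauses, using directed, weighted graphs. In *Proc. ICLP*, 1990.
6. P. Devienne. Weighted graphs: a tool for studying the halting problem and time complexity in term rewriting systems and logic programming. *Theoretical Computer Science* 75:157–215, 1990.
7. P. Devienne, P. Lebègue and M. Dauchet. Weighted systems of equations. *Theoretical Computer Science* 119:39–62, 1993.
8. P. Devienne, P. Lebègue and J.-C. Routier. Halting problem of one binary Horn clause is undecidable. In *Proc. STACS*, 1993.
9. J. Gallagher and M. Bruynooghe. Some low-level source transformations for logic programs. In *Proc. META*, 1990.
10. R. Gori and G. Levi. Finite failure is and-compositional. *Journal of Logic and Computation* 7(6):753–776, 1997.
11. J. W. Lloyd. *Foundations of Logic Programming*. Springer, 1987.
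12. M. S. Paterson and M. N. Wegman. Linear unification. *Journal of Computer and System Sciences* 16, 1978.
13. É. Payet. Non-termination in term rewriting and logic programming. arXiv:2312.13949, 2023.
14. É. Payet and F. Mesnard. A generalization of the lifting lemma for logic programming. arXiv:cs/0212026, 2002.
15. É. Payet and F. Mesnard. Non-termination inference of logic programs. *ACM TOPLAS* 28(2), 2006. arXiv:cs/0406041.
16. É. Payet and F. Mesnard. A non-termination criterion for binary constraint logic programs. *Theory and Practice of Logic Programming* 9(2), 2009. arXiv:0807.3451.
17. É. Payet. Non-termination of logic programs using patterns. arXiv:2507.09390, 2025.

## Appendix 1: The Graph of a Looping Clause

### Context

In all the appendices, $c$ loops. Put $G^+=G_{[0,\infty)}$, with nodes $[t,i]^+$. Let $h_i=[H,i]$ and $h_i^+=[H,i]^+$. For $J\subseteq I$, the natural map $G_J\to G_I$ preserves labels and children, although it may send an unlabelled node to a labelled one. We write $\pi$ for the map $G^+\to G$.

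Finitely many equalities of nodes, labels and paths that are present in $G_I$ are present in $G_J$ for every large enough finite $J\subseteq I$. In particular, if they are present in $G$, their shifts by $i$ are present in $G^+$ for all large $i$. We refer to these facts as *compactness*.

A node $v$ of $G$ is *periodic* if $\sigma^av=v$ for some $a>0$, and *free* otherwise. The shift has finitely many orbits, so there are finitely many periodic nodes. Fix $N\ge1$ such that $\sigma^N$ fixes them all. Children of periodic nodes are periodic. Since $G$ is acyclic, an infinite path therefore contains only free nodes.

If $v\cdot\alpha=\sigma^av$, then $v\cdot\alpha^j=\sigma^{aj}v$ for all $j\ge0$. By acyclicity, streams and accumulators are free, and no node is both.

Choose an integer *level* $\ell(v)$ for each free node, with $\ell(\sigma v)=\ell(v)+1$. Fix $L\ge 1$ such that

$$|\ell([t,i])-i|<L\quad\text{whenever $[t,i]$ is free.}$$

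In particular, free nodes in the image of $\pi$ have level greater than $-L$. Let $\Gamma$ be the finite graph of the orbits of free nodes. Each edge $u\to v$ between free nodes gives an edge of $\Gamma$ with weight $\ell(v)-\ell(u)$, which is less than $2L$ in absolute value.

Finally, let $F$ be the set of streams and their descendants. It is invariant under $\sigma$ and closed under children. Its complement contains no stream. If $c$ is tame, $F$ contains no accumulator.

### Technical Lemmas

**Lemma 2 (Drift).** *There is $D>0$ with the following property. Along a path of $n$ edges whose nodes are free and are not accumulators, the level increases by at least $n/D-D$. If the nodes are free and are not streams, it decreases by at least $n/D-D$.*

*Proof.* Let $\Gamma$ have $r$ vertices. The projection of the path to $\Gamma$ splits into a path with fewer than $r$ edges and at least $(n-r)/r$ simple cycles. A cycle of weight $e$ through the orbit of $v$ gives a non-empty path from $v$ to $\sigma^ev$. So $e\ne0$, and $e\ge1$ if $v$ is not an accumulator. In the first case the total weight is thus at least $(n-r)/r-2Lr$. The second case is symmetric. □

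**Lemma 3 (Late Nodes).** *There is $\lambda\ge0$ with the following property. Call the nodes $[t,i]^+$ with $i\ge\lambda$ late. Then $\pi$ is injective on late nodes, and a late node is labelled iff its image is.*

*Proof.* For each orbit, choose one $s\in\mathcal S$ with $[s,0]$ in that orbit, taking $s$ non-variable if the orbit is labelled. Let $m_s$ be the least period of $[s,0]$, or $0$ if this node is free. In $G$ we have $[s,0]=[s,m_s]$, and each $[t,0]$ equals some $[s,e_t]$ with $s$ chosen.

These finitely many equalities hold in some $G_{[-r,r]}$, so their shifts by any $i\ge r$ hold in $G^+$. Put $\lambda=2r$. Every late node is then $[s,j]^+$ with $s$ chosen and $j\ge r$. It is labelled iff its image is. If two such nodes have the same image, they have the same $s$ and their indices differ by a multiple of $m_s$. Hence they are equal. □

All but finitely many nodes of $G^+$ are late. So only finitely many have a periodic image.

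Let $U$ be the unfolding of $G^+$ from $h_0^+$. It is a possibly infinite term whose variables are unlabelled nodes.

**Lemma 4.** *For every looping linear atom $Q$, there is a substitution $\nu$ of finite terms for finitely many unlabelled nodes of $G^+$ such that $\mathrm{ans}(Q)=\mathrm{sh}(U\nu)$.*

*Proof.* The head $H^{(n)}$ of $c^n$ is the unfolding of the class of $(H,0)$ in $G_{[0,n-1]}$. This graph maps to $G^+$. By compactness, for large $n$ the terms $H^{(n)}$ and $U$ agree, up to renaming, on all positions of length at most the height of $Q$.

Apply Lemma 1 to $Q$ and $H^{(n)}$. The variables that receive non-variable terms correspond to a fixed finite set of unlabelled nodes of $G^+$, and the shapes they receive do not depend on $n$. This defines $\nu$, and the most general common instance has a shape below $\mathrm{sh}(U\nu)$. By compactness, each symbol of $U$ and each occurrence in $U$ of one of these nodes appears in $H^{(n)}$ for large $n$. So the shapes converge to $\mathrm{sh}(U\nu)$. □

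**Lemma 5.** *If $[s,0]$ is a stream, then $[s,i]^+$ is reachable from $h_0^+$ for all $i\ge0$. In particular, every looping linear atom then has an infinite answer.*

*Proof.* Let $R$ be the set of pairs $(t,i)$ such that $i<0$ or $[t,i]^+$ is reachable from $h_0^+$. It is closed under children and contains $(H,0)$. Consider the equivalence on $\mathcal S\times\mathbb Z$ whose classes are $R$ and the nodes of $G^+$ that are not reachable from $h_0^+$. It satisfies both conditions defining $\sim_{\mathbb Z}$, so it contains $\sim_{\mathbb Z}$. Hence $R$ is a union of nodes of $G$, and this set of nodes is closed under children.

The stream $[s,i]$ is a descendant of some $[s,i']$ with $i'<0$. So $(s,i)\in R$. The nodes $[s,i]^+$ are pairwise distinct because streams are free. Thus $U$ is infinite, and Lemma 4 gives the last claim. □

### Proof of Proposition 1

We represent a shift-invariant equivalence on $\mathcal S\times\mathbb Z$ by a partition of $\mathcal S$ into blocks, an offset $e_t\in\mathbb Z$ for each $t$, and a modulus $m\ge0$ for each block. It relates $(t,i)$ and $(t',i')$ iff $t$ and $t'$ are in the same block and $i+e_t\equiv i'+e_{t'}\pmod m$. Congruence modulo $0$ is equality.

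Start with singleton blocks and all numbers equal to $0$. The conditions defining $\sim_{\mathbb Z}$ amount to $(B,0)\sim(H,1)$ together with

$$(t|_j,-e_t)\sim(t'|_j,-e_{t'})\qquad\text{and}\qquad(t|_j,0)\sim(t|_j,m)$$

for all non-variable $t,t'$ in a block of modulus $m$ and all argument positions $j$. While some requirement $(s,i)\sim(s',i')$ fails, put $\delta=i+e_s-i'-e_{s'}$ and proceed as follows.

- If $s$ and $s'$ are in different blocks, add $\delta$ to the offsets in the block of $s'$, merge the blocks, and take the gcd of their moduli.
- Otherwise, replace the modulus of their block by its gcd with $\delta$.

Each step yields the least shift-invariant equivalence that contains the previous one and meets the requirement. So the relation stays within $\sim_{\mathbb Z}$, labels in a block agree, and the final relation is $\sim_{\mathbb Z}$.

Let $r=|\mathcal S|$. There are fewer than $r$ merges, and only merges change offsets. If the offsets are bounded by $b\ge1$ in absolute value, a merge has $|\delta|\le4b$. Hence offsets are bounded by $5^r$ and moduli by $4\cdot5^r$. Every other step makes a zero modulus positive or replaces a modulus by a proper divisor. So there are $O(r^3)$ steps, on integers of $O(r)$ bits.

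The blocks of modulus $0$ are the vertices of $\Gamma$, and we may take $\ell([t,i])=i+e_t$. Suppose that a strongly connected component of $\Gamma$ has a positive cycle. By going around it often enough, we get a positive closed walk through any vertex of the component. So all its orbits consist of streams. Likewise, a negative cycle makes them all accumulators. No cycle has weight $0$ and no node is of both kinds, so one cycle determines the kind of a component. Tameness is then a reachability question in $\Gamma$. □

## Appendix 2: Proof of Proposition 2

Let $\nu$ be given by Lemma 4.

### Tame Clauses

For a node $v$ of $G^+$, let $U_v$ be the shape of its unfolding after $\nu$ is applied. Every subtree of $\mathrm{ans}(Q)$ is some $U_v$ with $v$ reachable from $h_0^+$, or a subtree of one of the finitely many finite trees $\mathrm{sh}(z\nu)$. We show that there are finitely many such $U_v$.

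First let $\pi(v)\notin F$. A path from $h_0^+$ to $v$ projects to a path outside $F$. Its free nodes form an initial segment and have levels greater than $-L$. By Lemma 2, this segment has bounded length. The remaining nodes are periodic and pairwise distinct. So the path has bounded length, and there are finitely many such $v$.

Now let $\pi(v)\in F$. Discarding finitely many nodes, we may assume $v=[t,i]^+$ with $i$ above any fixed bound. By Lemma 2, every free descendant of $\pi(v)$ has level greater than $i-L-D$. Take $i\ge\lambda+2L+D$, and large enough that none of these free nodes is in $\pi(\mathrm{Dom}(\nu))$.

We claim that all descendants of $v$ are late. The node $v$ is late. Let $u$ be $v$ or a descendant of $v$, and suppose that $u$ is late and labelled.

- If $\pi(u)$ is free, a labelled member $(s,j)$ of $u$ has $j>i-2L-D\ge\lambda$.
- If $\pi(u)$ is periodic, then $\pi(u)=[s,j]$ for some non-variable $s$ and some $j\ge\lambda$. By Lemma 3, $u=[s,j]^+$.

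In both cases the children of $u$ are late, which proves the claim.

By Lemma 3, $U_v$ can therefore be computed in $G$. Unfold $\pi(v)$, replace each periodic leaf $\pi(z)$ with $z$ a late node of $\mathrm{Dom}(\nu)$ by $z\nu$, and take the shape. This procedure gives the same tree for $\pi(v)$ and $\sigma^N\pi(v)$. Since $\sigma^N$ has finitely many orbits, $\mathrm{ans}(Q)$ is rational.

### Clauses That Are Not Tame

Suppose that a stream $v$ reaches an accumulator $w$. After replacing the two witnessing positions by suitable powers, we have

$$v\cdot\alpha=\sigma^av,\qquad v\cdot\beta=w,\qquad(\sigma^aw)\cdot\rho=w,\tag{1}$$

where $a>0$ and $\alpha,\rho$ are non-empty. After a shift, $v=[s,0]$ and $w=[t,e]$. Put $v_i=[s,i]^+$ and $w_i=[t,e+i]^+$. By compactness, for all large $i$,

$$v_i\cdot\alpha=v_{i+a},\qquad v_i\cdot\beta=w_i,\qquad w_{i+a}\cdot\rho=w_i.$$

Fix such an $i$. By Lemma 5, $v_i=h_0^+\cdot\omega$ for some $\omega$. Hence

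$$h_0^+\cdot\omega\alpha^j\beta\rho^j=w_i\quad\text{for all }j\ge0.$$

In $G$, the path $\rho\rho\rho\cdots$ from $\pi(w_i)$ is infinite and its levels tend to $-\infty$. So in $G^+$ the corresponding path from $w_i$ stops, after some prefix $\rho'$, at an unlabelled node $z$.

The variable $z$ thus occurs in $U$ at every position $\omega\alpha^j\beta\rho^j\rho'$. By compactness, the head of some $c^n$ is not linear.

Finally, consider the subtree of $\mathrm{ans}(Q)$ at $\omega\alpha^j\beta$. Since $z\nu$ is finite, there is a largest $n_j$ such that $\rho^{n_j}$ is a position of this subtree. We have $n_j\ge j$. So infinitely many of these subtrees are distinct, and $\mathrm{ans}(Q)$ is not rational. □

## Appendix 3: Proof of Proposition 3

Let $c$ be tame. We use nodes as variables. Let $C$ be a set of nodes of $G$, or of $G^+$, that contains the unlabelled nodes and meets every infinite path. Let $\langle v\rangle_C$ be the term obtained by unfolding $v$ and stopping at the nodes of $C$. It is finite by König's lemma. If $C\subseteq C'$, then $\langle v\rangle_C$ results from $\langle v\rangle_{C'}$ by replacing each variable $w$ by $\langle w\rangle_C$.

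### The Flattening

We cut the nodes of $F$ in the future and the other nodes in the past. Let $C_n$ consist of

- the unlabelled nodes of $G$;
- the free nodes in $F$ of level at least $n+L$;
- the free nodes outside $F$ of level at most $n-L$.

Then $\sigma C_n=C_{n+1}$. Put $C=C_0\cap C_1$, so that

$$C\cap F=C_1\cap F,\qquad C\setminus F=C_0\setminus F.\tag{2}$$

An infinite path either ends up in $F$ or stays outside $F$. By Lemma 2, its levels tend to $+\infty$ in the first case and to $-\infty$ in the second. In both cases it meets $C$.

No labelled node $[t,0]$ is in $C_0$, by the choice of $L$. So $A=\langle h_0\rangle_{C_0}$ is an atom. Let $w_1,\dots,w_m$ be its variables, and let $d=K\leftarrow K'$ be the clause

$$q(\langle w_1\rangle_C,\dots,\langle w_m\rangle_C)\leftarrow q(\langle\sigma w_1\rangle_C,\dots,\langle\sigma w_m\rangle_C).$$

From $C\subseteq C_0$ we get $A[K]=\langle h_0\rangle_C$. From $C\subseteq\sigma C_0$ we get $A[K']=\langle h_1\rangle_C$. Define $x\gamma=\langle[x,0]\rangle_C$ for each variable $x$ of $c$. By induction, $\langle[t,0]\rangle_C=t\gamma$ for all $t\in\mathcal S$. Since $h_1=[B,0]$, we obtain $A[K]=H\gamma$ and $A[K']=B\gamma$. So $d$ is a flattening of $c$.

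Let $\tau=\{j\mid w_j\notin F\}$. By (2), the arguments of $d$ have the following form.

- For $j\in\tau$, the $j$-th head argument is the variable $w_j$, which is not in $F$.
- For $j\notin\tau$, the $j$-th head argument contains only variables of $F$, and the $j$-th body argument is the variable $\sigma w_j\in F$.

Hence $\tau$ is DN for $d$. The tuple $K'^-$ consists of distinct variables, so $K'$ is $\Delta[\tau]$-more general than $K$. This proves item 1. If there is no stream, then $F=\varnothing$ and $\tau=[1,m]$.

### Technical Lemmas

Let $J=\{j\notin\tau\mid w_j\text{ is periodic}\}$. For $j\in J$ the node $w_j$ is unlabelled, because it belongs to $C_0$. Call an atom $q(e_1,\dots,e_m)$ *ready* if the $e_j$ with $j\in J$ are ground and the $e_j$ with $j\notin\tau\cup J$ are distinct variables.

**Lemma 6.** *From a ready atom $E$, $N$ steps with $d$ lead to an atom that is $\Delta[\tau]$-more general than $E$.*

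*Proof.* Let $\mu$ map all the periodic unlabelled nodes to ground terms, with $w_j\mu=e_j$ for $j\in J$. Let $E_i$ be $E$ with its $j$-th argument replaced by $(\sigma^iw_j)\mu$ for each $j\in J$. Then $E_0=E_N=E$.

Let $K_i\leftarrow K_i'$ be the instance of $d$ obtained by renaming each variable $v$ to $\sigma^iv$ and applying $\mu$. Then $E_i^-$ is more general than $K_i^-$, and $K_i'^-$ is a variant of $E_{i+1}^-$. By (L), $K_i$ has a resolvent that is more general than $K'_i$. As $\Delta[\tau]$ is DN, every atom that is $\Delta[\tau]$-more general than $E_i$ has a resolvent that is $\Delta[\tau]$-more general than $E_{i+1}$. Apply this $N$ times, starting from $E$. □

**Lemma 7.** *Let $Q$ be a looping linear atom. For all large $n$, the atom $Q_n$ is more general than $A[E]$ for some ready $E$.*

*Proof.* Take $\nu$ from Lemma 4 and replace the variables in its range by a constant. Extend it, using that constant, to the finitely many unlabelled nodes of $G^+$ whose image is periodic. The resulting ground substitution $\nu'$ satisfies $\mathrm{sh}(Q)\sqsubseteq\mathrm{sh}(U\nu')$.

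Let $C^+$ consist of the unlabelled nodes of $G^+$ and the nodes whose image is free, is in $F$, and has level at least $n+L$. An infinite path of $G^+$ projects to a path of free nodes with levels greater than $-L$. By Lemma 2 the projection must enter $F$, and its levels then tend to $+\infty$. So the path meets $C^+$.

No labelled node $[t,i]^+$ with $i\le n$ is in $C^+$. By the same induction on subterms as above, the atoms

$$M_i=\langle h_i^+\rangle_{C^+}\,\nu'\qquad(0\le i\le n)$$

form a run of $c$. For large $n$, the set $C^+$ contains no labelled node whose distance from $h_0^+$ is at most the height of $Q$. Then $\mathrm{sh}(Q)\sqsubseteq\mathrm{sh}(M_0)$. As $Q$ is linear, it is more general than $M_0$. By (L), $Q_n$ is more general than $M_n$.

It remains to describe $M_n$. Apply compactness to the finite part of $G$ that defines $A$. For large $n$, there are nodes $\hat w_j$ of $G^+$ with $\pi(\hat w_j)=\sigma^nw_j$ such that

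- $h_n^+\cdot\omega=\hat w_j$ whenever $A|_\omega=w_j$;
- $h_n^+\cdot\omega$ carries the symbol of $A$ at every non-variable position $\omega$.

The nodes of the second kind are labelled and project outside $C_n$, so they are not in $C^+$. Therefore $M_n=A[E]$, where $E$ has the arguments $e_j=\langle\hat w_j\rangle_{C^+}\nu'$.

Let $j\notin\tau$. Then $\sigma^nw_j\in C_n\cap F$, so $\hat w_j\in C^+$ and $e_j=\hat w_j\nu'$. For $j\in J$, this term is ground. For $j\notin\tau\cup J$ and large $n$, the free node $\sigma^nw_j$ is outside the finite set $\pi(\mathrm{Dom}(\nu'))$, so $e_j$ is the variable $\hat w_j$. These variables are distinct because their images are. Hence $E$ is ready. □

### Epilogue

Lemma 7 provides $n$ and $E$, and Lemma 6 provides the steps $E\Rightarrow_d^+E'$. Together they form a neutral proof for $Q$ with $d$ and $\Delta[\tau]$. This proves item 2. □

## Appendix 4: Proof of Proposition 4

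We first show that a clause to which Theorem 1 applies with a proper filter is tame. We then show that unfolding and flattening cannot create tameness.

### Proper Filters Give Rational Answers

**Lemma 8.** *Let $\Delta$ be proper and DN for a recursive binary clause $d$. Suppose that $E\Rightarrow_d^+E'$ and that $E'$ is $\Delta$-more general than $E$. Then $d$ is tame.*

*Proof.* All derivations and answers in this proof refer to $d$. By Proposition 2, it suffices to find a looping linear atom with a rational answer. By Theorem 1, $E$ loops. So does every atom that is $\Delta$-more general than $E$.

If all positions are distinguished, the conditions are closed under instantiation. A ground instance of $E'$ is then $\Delta$-more general than $E$. It is linear, it loops, and its answer is finite.

Now assume that some position is undistinguished. We use it to observe the bindings of a variable.

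**(∗)** *If $X$ is $\Delta$-more general than a looping atom $Y$ for $\eta$, then $\mathrm{ans}(X;z)\sqsubseteq\mathrm{ans}(Y;z\eta)$ for every variable $z$.*

To prove (∗), let $\widehat X(t)$ be $X$ with every undistinguished argument replaced by $t$. The query $X,\widehat X(z)$ is $\Delta$-more general than the query $Y,\widehat X(z\eta)$ for $\eta$. Resolve the first atom of the latter $n$ times, and lift these steps by derivation neutrality. Comparing an undistinguished argument of the second atoms, we see that the value of $z$ after $n$ steps from $X$ is more general than that of $z\eta$ after $n$ steps from $Y$. This gives (∗).

Call an atom *good* if it is a variant of an atom that is $\Delta$-more general than $E$. Good atoms loop. By repeatedly lifting $E\Rightarrow^+_d E'$, we see that the derivation of a good atom contains good atoms infinitely often. Two consequences of (∗) hold for good atoms $X$ and $X'$. Both are invariant under renaming, so in proving them we may assume that the atoms satisfy $\Delta$.

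**(a)** If $z$ does not occur in $X^-$, then $\mathrm{ans}(X;z)=\bullet$. To see this, take $Y=X$ and $\eta=\{z/z'\}$ with $z'$ fresh.

**(b)** If $X'^-=X^-\eta$ for a renaming $\eta$, then $\mathrm{ans}(X;z)=\mathrm{ans}(X';z\eta)$. To see this, apply (∗) in both directions.

For good $X$, the tuple $X^-$ is more general than $E^-$, so it takes finitely many values up to renaming. By (a) and (b), the set

$$\mathcal T=\{\mathrm{ans}(X;z)\mid X\text{ good},\ z\text{ a variable}\}$$

is finite. Suppose that $\mathrm{ans}(X;z)\ne\bullet$. Follow the derivation of $X$ to a good atom $X'$ at which $z$ has become a non-variable term $t$. Then $\mathrm{ans}(X;z)$ is $t$ with each variable $y$ replaced by $\mathrm{ans}(X';y)\in\mathcal T$. Fix one such expression for each member of $\mathcal T\setminus\{\bullet\}$. Every subtree of such a member then arises from a subterm of one of these finitely many expressions. So all members of $\mathcal T$ are rational.

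Let $Y=q(y_1,\dots,y_m)$ have fresh distinct variables. Let $X$ be $E'$ with its $j$-th argument replaced by $y_j$ at every undistinguished position $j$. Then $X$ is good and is an instance of $Y$. So $Y$ loops and $\mathrm{ans}(Y)\sqsubseteq\mathrm{ans}(X)$.

At a distinguished position, $\mathrm{ans}(X)$ is finite by (a), hence so is $\mathrm{ans}(Y)$. For the other positions, note that $X$ is $\Delta$-more general than $Y$ for the empty substitution. So (∗) gives the reverse inequality there, and $\mathrm{ans}(Y;y_j)=\mathrm{ans}(X;y_j)\in\mathcal T$. Thus the linear atom $Y$ has a rational answer. □

### Flattening Preserves the Obstruction

**Lemma 9.** *Let $d$ be a looping flattening of $c^k$ through $A$. If $c$ is not tame, then $d$ is not tame.*

*Proof.* Take $v,w,\alpha,\beta,\rho,a$ as in (1). Passing to powers, we may assume $a=kb$ for an integer $b>0$. Every node of $G$ is reachable from some $h_i$, so after a shift $v=h_0\cdot\omega$. Replacing $v$ and $w$ by $\sigma^{aj}v$ and $\sigma^{aj}w$ preserves (1) and lets us replace $\omega$ by $\omega\alpha^j$. So we may assume that $\omega$ is longer than the height of $A$.

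By (1) and compactness, there is $r\ge a$ such that every run of $c$ on an interval containing $[-r,r]$ satisfies

$$M_0|_{\omega\alpha}=M_a|_\omega,\qquad M_a|_{\omega\beta\rho}=M_0|_{\omega\beta},$$

and all these positions exist. Let $(E_i)$ be the most general run of $d$ on $[-r,r]$. The atoms $A[E_i]$ are the atoms $M_{ki}$ of such a run of $c$. Since $\omega$ is long, we have $\omega=\omega'\omega''$, where $A|_{\omega'}$ is a variable $x_j$. With $\hat\omega=j\omega''$, we obtain

$$E_0|_{\hat\omega\alpha}=E_b|_{\hat\omega},\qquad E_b|_{\hat\omega\beta\rho}=E_0|_{\hat\omega\beta}.\tag{3}$$

These are equalities of terms, and we must turn them into equalities of nodes. From now on, nodes, $\sigma$ and $\Sigma_I$ refer to $d$. Write $[t,i]\equiv[t',i']$ if $t_i\theta=t'_{i'}\theta$ for the mgu $\theta$ of $\Sigma_I$, for every large enough finite interval $I$. This is a well-defined equivalence on nodes, invariant under $\sigma$. Since $t_i\theta$ is a finite term and is the unfolding of $(t,i)$ in $G_I$, it has two properties.

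- If $u\equiv u'$ and $u\cdot\gamma$ exists, then $u'\cdot\gamma$ exists and $u\cdot\gamma\equiv u'\cdot\gamma$.
- If $\gamma$ is non-empty, then $u\cdot\gamma\not\equiv u$.

Put $v'=h_0\cdot\hat\omega$ and $w'=v'\cdot\beta$. By (3),

$$v'\cdot\alpha\equiv\sigma^bv',\qquad w'\cdot\rho\equiv\sigma^{-b}w'.$$

*Claim.* Let $u\cdot\gamma\equiv\sigma^eu$, with $\gamma$ non-empty and $e\ne0$. Then some $u\cdot\gamma^j$ is a stream if $e>0$, and an accumulator if $e<0$.

Indeed, $u\cdot\gamma^j\equiv\sigma^{ej}u$ for all $j$. Two of the nodes $u\cdot\gamma^j$ lie in the same orbit. So one of them, $u_0$, satisfies $u_0\cdot\gamma^n=\sigma^{e'}u_0$ for some $n>0$ and some $e'$. It also satisfies $u_0\cdot\gamma^n\equiv\sigma^{en}u_0$. Suppose that $e'e\le0$. Using the first relation $|en|$ times and the second $|e'|$ times gives a non-empty path from $u_0$ to a node equivalent to $u_0$. This is impossible, so $e'$ has the sign of $e$, and the claim follows.

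By the claim, some $v'\cdot\alpha^j$ is a stream. It reaches the node $u=v'\cdot\alpha^j\beta\equiv\sigma^{bj}w'$, which satisfies $u\cdot\rho\equiv\sigma^{-b}u$. By the claim again, $u$ reaches an accumulator. So $d$ is not tame. □

### Epilogue

Suppose that some atom has a neutral proof, with the flattening $d$ of $c^k$. Then $c$ and $d$ both loop. By Lemma 8, $d$ is tame. By Lemma 9, so is $c$. □
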